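# COPS: Cosine Pooling and the Role of Labeling Tricks in Subgraph Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The zero-one labeling trick lets a Graph Neural Network (GNN) predict subgraph properties that a plain GNN, which embeds nodes once and then pools them, cannot. The known argument for this advantage rests on symmetry, and it disappears when nodes carry distinct pretrained embeddings. We determine when pooling can replace the labeling trick given arbitrary embeddings and decoders. First, every commutative and associative pooling operator can be simulated by repeated sum pooling with polynomial overhead. Second, an additive subgraph statistic can be approximated within a polylogarithmic factor by pooling polylogarithmically many bits if and only if it is within such a factor of a sum of cosine terms. One simple model, COPS (COsine Pooling for Subgraphs), then suffices. Third, counts of local patterns obey a sharp dichotomy with an algebraic criterion. Either COPS achieves ratio $1+\epsilon$ at polylogarithmic width, or every pooling architecture needs $\Omega(n)$ bits on $n$ nodes even to decide whether the count is zero.

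## 1 Introduction

Many learning tasks concern groups of nodes inside one large graph. The cheapest approach computes an embedding for every node once, and pools the embeddings of a group whenever that group is queried. GLASS (Wang & Zhang, 2022) instead marks the group with a zero-one label and passes messages afterwards. This costs one pass per target, unless one accepts the approximation of labeling a whole batch at once.

Take a coauthorship network as an example. For a research group, we may ask how many collaborations leave the group and how many stay inside it. These numbers give the cut ratio and the density, and Wang & Zhang show that one labeled layer computes both. They also show that a plain GNN fails when symmetric nodes receive equal embeddings.

However, their real-world experiments use trainable pretrained embeddings, which tell all nodes apart. There the reported gain from labeling is 2.8%, against 42.1% on featureless synthetic graphs. With distinct embeddings, a wide enough pooling layer can recover the whole target, so the question becomes how wide that layer must be. Classical sketching results show that the answer is polylogarithmic for the cut and linear for the density. We give the general rule.

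**Present work** We allow any preprocessing of the graph, any commutative and associative pooling operators, any number of adaptive pooling rounds, and any decoder. Nodes may even see their own labels. The only thing removed from GLASS is message passing after labeling. We prove that sums simulate all other pooling operators (Theorem 1). We then characterize the statistics that narrow pooling can approximate (Theorem 2). This covers GLASS models of any depth on graphs of any degree. For counting statistics we obtain a gap between polylogarithmic and linear width, with nothing in between (Theorem 3).

## 2 Related Work

**Subgraph Representation Learning.** Alsentzer et al. (2020) formulated the task. Zhang et al. (2021) developed the theory of labeling tricks, which Wang & Zhang (2022) applied to subgraphs. That theory asks which targets can be distinguished, without limiting the width.

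**Pooling operators.** Sum pooling is universal at sufficient width (Zaheer et al., 2017), and some functions need width linear in the set size (Wagstaff et al., 2019). Corso et al. (2020) and Rosenbluth et al. (2023) compare particular aggregators. Ong & Veličković (2022) propose commutative monoids as the general notion, and we adopt it.

**Sketching.** A sum-pooled embedding is a linear sketch (Alon et al., 1999) of the target's indicator vector. Theorem 2 is closest in spirit to Andoni et al. (2015), who show that sketching a norm implies an embedding of it. Zero-one laws are known for large classes of sums of one-variable functions (Braverman & Ostrovsky, 2010; Braverman et al., 2016). Our summands are arbitrary functions of many Boolean variables.

Li et al. (2014) and Hosseini et al. (2019) convert streaming algorithms into linear sketches, using long streams with cancelling updates. Such conversions can fail on restricted streams (Kallaugher & Price, 2020). In Theorem 1 each node occurs once and nothing is deleted.

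The estimator in COPS is not new. It is the Lévy–Khintchine sketch of Pettie & Wang (2025), a relative of random Fourier features (Rahimi & Recht, 2007). Our contribution is the converse.

**Compressing instances.** The balanced relations in Theorem 3 come from the sparsification of constraint satisfaction problems (Chen et al., 2020). That work, like graph sketching (e.g., Chierichetti et al., 2026), compresses the instance. Here the instance is known and the target is compressed.

## 3 Preliminaries

Let $\mathcal G$ be a graph, possibly with node features, on a node set $\mathbb V$ of size $n$. We identify a target $S\subseteq\mathbb V$ with its zero-one labeling $x\in\{0,1\}^{\mathbb V}$. We write $\log$ for the binary logarithm.

**Definition 1.** *Let $\mathcal C$ be a graph class closed under disjoint union. A **subgraph statistic** assigns to every $\mathcal G\in\mathcal C$ a function $\Phi_{\mathcal G}:\{0,1\}^{\mathbb V}\to\{0,1,\dots,(n+1)^c\}$, for a constant $c$, such that*
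$$\Phi_{\mathcal G\sqcup\mathcal G'}(x,x')=\Phi_{\mathcal G}(x)+\Phi_{\mathcal G'}(x').$$

Every message passing network with zero-one labels defines such a statistic, provided its node outputs are polynomially bounded nonnegative integers and are summed over $S$ or over $\mathbb V$.

**Definition 2.** *A deterministic **pooling network** is a rooted tree. Each inner vertex carries a finite commutative monoid $(M,+)$ with $|M|\ge2$ and an embedding $h:\mathbb V\times\{0,1\}\to M$, and has one child for each element of $M$. On input $x$, the computation moves to the child*
$$h(x)=\sum_{v\in\mathbb V}h(v,x_v).$$
*Leaves carry outputs. The **width** is the maximum of $\sum\log|M|$ along a path from the root. A **sum network** uses only groups. A randomized network is a distribution over deterministic ones, and its width is their maximum width.*

The network may depend arbitrarily on $\mathcal G$. The definition includes sum, mean, max and attention pooling in fixed-point arithmetic, as well as stacks of such layers. Summing $d$ coordinates of $O(\log n)$ bits has width $O(d\log n)$. Some precision limit is necessary, because the single real number $\sum_{v\in S}2^{-v}$ determines $S$.

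We use two immediate facts. A deterministic network of width $w$ has at most $2^w$ leaves. The inputs reaching a given leaf form a fiber $\{x:h(x)=a\}$ of one pooling, taken in the product of the monoids on its path. This product has at most $2^w$ elements.

**Problem (Approximation by Pooling).** A network *approximates $F$ within ratio $\alpha$* if, for every $x$, its output lies in $[F(x),\alpha F(x)]$ with probability at least $3/4$. Which statistics admit small ratio at small width?

## 4 A Comparison between Sum Pooling and Other Pooling Operators

A single max pooling can be far stronger than a single sum. It finds the largest node of $S$ with $O(\log n)$ bits, whereas one deterministic sum needs $n$ bits. Indeed, if $S\ne S'$ have equal sums, then so do $S\setminus S'$ and $S'\setminus S$, which have different answers. With several rounds, sums recover the maximum by binary search. The same holds for every operator.

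**Theorem 1.** *For every pooling network of width $w\ge1$ on $n\ge2$ nodes, there is a randomized sum network of width $O(w^5\log^4n)$ that, on each input, reproduces its output with probability at least $11/12$.*

The difficulty is that a monoid has no subtraction. We sample a few target nodes and use their pooled value as a reserve from which other embeddings can be borrowed. In the presence of this reserve, half of the target behaves like vectors in $\mathbb Z^w$. The proof is in Appendix A.1.

## 5 COPS: Cosine Pooling for Subgraphs

### 5.1 The Cosine Pooling Model

**Definition 3.** *A **cosine sum** is a finite sum*
$$\Psi(x)=\sum_j a_j\bigl(1-\cos(\langle\theta_j,x\rangle+\beta_j)\bigr),\qquad a_j\ge0,\quad\theta_j\in\mathbb R^{\mathbb V},\quad\beta_j\in\mathbb R.$$

A COPS model gives every node a random vector of angles $\boldsymbol h_v$, independent of the target. It performs one sum pooling,
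$$\boldsymbol h_S=\boldsymbol\beta+\sum_{v\in S}\boldsymbol h_v\pmod{2\pi}.$$
Its decoder averages the cosines of the coordinates in groups and returns a rescaled logarithm of one average. The decoder has no access to the graph.

**Proposition 1.** *Let $\Psi$ be a cosine sum bounded by $B\ge2$ on $\{0,1\}^n$, and let $0<\epsilon\le1/10$. There is a COPS model of width $O(\epsilon^{-2}\log(n/\epsilon)\log^2B)$ that, for every $x$, estimates $\Psi(x)$ within $\epsilon\max\{1,\Psi(x)\}$ with probability at least $3/4$.*

When the statistic is integer-valued, the decoder replaces estimates below $1/2$ by zero and divides the others by $1-\epsilon$.

### 5.2 The Expressive Power of Pooling

Up to polylogarithmic factors, no pooling architecture does better than COPS.

**Theorem 2.** *For every subgraph statistic $\Phi$ on $\mathcal C$, the following are equivalent, with bounds uniform over $\mathcal G\in\mathcal C$.*

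1. *Pooling networks of width $\operatorname{polylog}n$ approximate $\Phi_{\mathcal G}$ within ratio $\operatorname{polylog}n$.*
2. *COPS models of width $\operatorname{polylog}n$ approximate $\Phi_{\mathcal G}$ within ratio $\operatorname{polylog}n$.*
3. *There are cosine sums $\Psi_{\mathcal G}$ with $\Phi_{\mathcal G}\le\Psi_{\mathcal G}\le K\Phi_{\mathcal G}+\frac14$ and $K=\operatorname{polylog}n$.*

*The same holds with $n^{o(1)}$ in place of $\operatorname{polylog}n$.*

The main step extracts a cosine sum from networks that handle many copies of one graph.

**Proposition 2.** *There is an absolute constant $C$ with the following property. Let $f:\{0,1\}^k\to\{0,\dots,B\}$, let $B,\alpha,W\ge1$, and let $K\ge C\alpha W^3\log(2B)$. Suppose that for every $m\le4KB$, a sum network of width at most $W$ approximates $f(x_1)+\dots+f(x_m)$ within ratio $\alpha$, with success probability $2/3$. Then some cosine sum satisfies $f\le\Psi\le Kf+\frac14$.*

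Proofs are in Appendices A.2 and A.3.

### 5.3 A Dichotomy for Counting Statistics

Let $\Gamma$ be any set of Boolean relations, with no bound on their arities. A *$\Gamma$-count* is a function
$$F(x)=\bigl|\{i\le m:\ x|_{e_i}\notin Z_i\}\bigr|,$$
where $Z_i\in\Gamma$ and $e_i$ is a tuple of distinct nodes. Motif counts have this form. So does the number of nodes in a prescribed set that a GLASS node classifier accepts.

**Definition 4** (Chen et al., 2020). *A relation $Z\subseteq\{0,1\}^k$ is **balanced** if it contains every zero-one vector of the form $\sum_{z\in Z}c_zz$ with $c_z\in\mathbb Z$ and $\sum_zc_z=1$.*

**Theorem 3.**

1. *If every relation in $\Gamma$ is balanced and $0<\epsilon\le1$, then COPS approximates every $\Gamma$-count within ratio $1+\epsilon$ at width $O(\epsilon^{-2}\log(n/\epsilon)\log^2(m+1))$.*
2. *If $Z\in\Gamma$ is unbalanced, let $F$ be its count on $m$ disjoint tuples. Every pooling network that decides whether $F(x)=0$ with success probability $3/4$ has width $\Omega(m)$. The constant depends only on $Z$.*

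Part 2 is optimal up to the constant, since $km$ bits describe the entire input.

It does not follow from a reduction that splits the nodes between two communicating parties. Consider the relation $abc=1$ in a finite nonabelian group, with each element one-hot encoded. It is unbalanced. Yet two entries of a valid triple determine the third, so under any two-party split the problem reduces to one equality test. Appendix A.4 proves the theorem by a direct exchange argument.

## 6 Application to Subgraph Properties

**Corollary 1.** *The bounds in Table 1 hold.*

Table 1: The cost of removing labeled message passing, for fixed $\epsilon$.

| Statistic | Pooling networks |
|---|---|
| Cut size and cut ratio | Ratio $1+\epsilon$ at polylogarithmic width |
| Nodes with a neighbor on the other side of the cut | Ratio $1+\epsilon$ at polylogarithmic width |
| Internal edges and density | Width $\Omega(n)$ for any ratio, on matchings |
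| Connected components of the target | Width $\Omega(n/\alpha)$ for ratio $\alpha$, on trees |
| Border size (outside nodes with a neighbor in $S$) | Width and ratio cannot both be $n^{o(1)}$, on star forests |

One labeled layer with $O(\log n)$-bit states and sum readouts computes each entry exactly, where components are counted on forests. The first three rows also follow from classical sketches (Alon et al., 1999) and the set disjointness bound (Razborov, 1992).

The last row shows the use of Theorem 2. Border size vanishes on exactly the same targets as cut size, yet it is hard. Proofs are in Appendix A.5.

## 7 Conclusion

Once node embeddings are unrestricted, the advantage of the labeling trick on additive statistics is governed by their distance from cosine sums. For statistics far from every cosine sum, better pretraining, new pooling operators and further pooling rounds cannot replace it.

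The results concern the existence of embeddings and do not show that training finds them. They do not cover order-dependent readouts or attention between all pairs of target nodes. Extending the characterization to recurrent readouts remains open.

## References

- N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.
- E. Alsentzer, S. Finlayson, M. Li, M. Zitnik. Subgraph neural networks. *NeurIPS*, 2020.
- A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. *STOC*, 2015.
- V. Braverman, S. Chestnut, D. Woodruff, L. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. *PODS*, 2016.
- V. Braverman, R. Ostrovsky. Zero-one frequency laws. *STOC*, 2010.
- H. Chen, B. Jansen, A. Pieterse. Best-case and worst-case sparsifiability of Boolean CSPs. *Algorithmica*, 2020.
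- F. Chierichetti et al. Sketching intersection profiles: a simple proof and three applications. arXiv:2606.13182, 2026.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
- G. Corso et al. Principal neighbourhood aggregation for graph nets. *NeurIPS*, 2020.
- F. Eisenbrand, R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *SODA*, 2018.
- V. Grinberg, S. Sevast'yanov. Value of the Steinitz constant. *Funct. Anal. Appl.*, 1980.
- K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear sketching under modular updates. *CCC*, 2019.
- J. Kallaugher, E. Price. Separations and equivalences between turnstile streaming and linear sketching. *STOC*, 2020.
- Y. Li, H. Nguyen, D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.
- N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
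- E. Ong, P. Veličković. Learnable commutative monoids for graph neural networks. *LoG*, 2022.
- S. Pettie, D. Wang. Sketching, moment estimation, and the Lévy–Khintchine representation theorem. *ITCS*, 2025.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- A. Razborov. On the distributional complexity of disjointness. *Theor. Comput. Sci.*, 1992.
- A. Razborov. Quantum communication complexity of symmetric predicates. *Izv. Math.*, 2003.
- E. Rosenbluth, J. Tönshoff, M. Grohe. Some might say all you need is sum. *IJCAI*, 2023.
- E. Wagstaff et al. On the limitations of representing functions on sets. *ICML*, 2019.
- X. Wang, M. Zhang. GLASS: GNN with labeling tricks for subgraph representation learning. *ICLR*, 2022.
- M. Zaheer et al. Deep sets. *NeurIPS*, 2017.
- M. Zhang, P. Li, Y. Xia, K. Wang, L. Jin. Labeling trick: a theory of using graph neural networks for multi-node representation learning. *NeurIPS*, 2021.

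## A Appendix

In a commutative monoid, we write $a\mid b$ ("$a$ divides $b$") if $a+c=b$ for some $c$.

### A.1 Proof of Theorem 1

We use the Steinitz lemma (Grinberg & Sevast'yanov, 1980): *vectors of norm at most $1$ in a $d$-dimensional normed space that sum to zero can be ordered so that every partial sum has norm at most $d$.* Its use here is modeled on integer programming (Eisenbrand & Weismantel, 2018), and our sampling step resembles that of Clarkson (1995).

For a map $h$ into a monoid and a set $A$, write $h(A)=\sum_{u\in A}h(u)$.

**Lemma 1.** *Let $|M|\le2^w$ with $w\ge1$ an integer, and put $L=(w+1)^2$. Let $U$ be finite. Suppose $h:U\to M$ and $r_1,\dots,r_L\in M$ satisfy $h(u)\mid r_l$ for all $u$ and $l$. Put $r=\sum_lr_l$. Then there is a map $c:U\to\{-1,0,1\}^d$, with $d\le w$, such that for all $A,A'\subseteq U$,*
$$c(A)=c(A')\ \Longrightarrow\ r+h(A)=r+h(A').$$

*Proof.* Put $t_j=r_1+\dots+r_j$. Call $D\subseteq U$ *$j$-free* if the elements $t_j+h(P)$, for $P\subseteq D$, are distinct. Let $d_j$ be the largest size of a $j$-free set. A $(j+1)$-free set is $j$-free, so $w\ge d_0\ge d_1\ge\dots\ge0$. Choose $j\le w$ with $d_j=d_{j+1}=:d$, and a $(j+1)$-free set $D$ of size $d$.

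Let $u\in U\setminus D$. Since $D\cup\{u\}$ is not $j$-free, two of its subsets give the same element. They cannot both omit $u$, because $D$ is $j$-free. They cannot both contain $u$ either: as $h(u)\mid r_{j+1}$, this would contradict that $D$ is $(j+1)$-free. Hence
$$t_j+h(u)+h(P_u)=t_j+h(Q_u)\qquad\text{for some }P_u,Q_u\subseteq D.$$
For $u\in D$ this holds with $P_u=\emptyset$ and $Q_u=\{u\}$. Define $c(u)=\mathbf 1_{Q_u}-\mathbf 1_{P_u}$.

For $b\in\mathbb N^D$, write $h[b]=\sum_vb_vh(v)$. If all coordinates of $b$ are positive, adding $h[b-\mathbf 1_{P_u}]$ to the last identity gives
$$t_j+h[b]+h(u)=t_j+h[b+c(u)].\tag{1}$$

Suppose $c(A)=c(A')$. Order the vectors $c(u)$ for $u\in A$ and $-c(u)$ for $u\in A'$ so that all partial sums have $\ell_\infty$-norm at most $d$. Add them one by one to $b_0=(w+1)\mathbf 1$. All coordinates stay positive, and the walk ends at $b_0$.

Start from the expression $t_j+h[b_0]+h(A)$. At a step $c(u)$, apply (1) from left to right to absorb $h(u)$. At a step $-c(u)$, apply it from right to left to release $h(u)$. This proves
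$$t_j+h[b_0]+h(A)=t_j+h[b_0]+h(A').$$
Finally, $h[b_0]$ has at most $w(w+1)\le L-j$ summands, and each divides a separate $r_l$ with $l>j$. So $t_j+h[b_0]$ divides $r$, and the claim follows. $\square$

*Proof of Theorem 1.* Fix the random choices of the given network. We simulate one round, with monoid $M$. Put $w'=\lceil\log|M|\rceil$ and $L=(w'+1)^2$. Regard the input as the subset $Y=\{(v,x_v):v\in\mathbb V\}$ of $\Omega=\mathbb V\times\{0,1\}$.

One sum of $O(\log n)$ bits counts the elements of $Y$ in any known subset of $\Omega$. Binary search therefore finds the element of a given rank with $O(\log^2n)$ bits, which allows uniform sampling.

We maintain a known set $\Omega'$, initially $\Omega$, and the value $h(Y\setminus\Omega')$. Put $Y'=Y\cap\Omega'$, and let $s$ be a sample size chosen below. If $|Y'|\le Ls$, list $Y'$ and finish. Otherwise run the following phase.

1. Draw uniformly random disjoint $s$-sets $R_1,\dots,R_L\subseteq Y'$. Put $R=\bigcup_lR_l$ and $r_l=h(R_l)$.
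2. Let $U=\{u\in\Omega'\setminus R: h(u)\mid r_l\text{ for all }l\}$, and take $c$ from Lemma 1.
3. Compute $c(Y\cap U)$ by one sum of $O(w'\log n)$ bits. By Lemma 1, this determines $r+h(Y\cap U)=h(Y\cap(R\cup U))$.
4. Add this value to the stored one, and remove $R\cup U$ from $\Omega'$.

The stored value is always correct. To bound the number of phases, put $Y_a=\{u\in Y':h(u)\mid a\}$ for $a\in M$. We always have $R_l\subseteq Y_{r_l}$. A union bound over $a$ gives
$$\Pr\Bigl[|Y_{r_l}|<\bigl(1-\tfrac1{2L}\bigr)|Y'|\Bigr]\le2^{w'}e^{-s/(2L)}.$$
If this event occurs for no $l$, the phase removes at least half of $Y'$. We abort the round if it needs more than $\log n+1$ phases.

There are at most $w$ rounds. Thus $s=O(L(w+\log n))$ makes the total failure probability at most $1/12$. A round costs $O(Ls\log^3n)=O(w'^4(w+\log n)\log^3n)$ bits. The values $w'$ along a path sum to at most $2w$, so the total is $O(w^5\log^4n)$. $\square$

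### A.2 Proof of Proposition 1

For $t>0$, let the $\xi_j$ be independent, each a difference of two independent Poisson variables of mean $ta_j/2$. Then $\mathbb Ee^{\mathrm i\xi_j\varphi}=e^{-ta_j(1-\cos\varphi)}$. With $\theta=\sum_j\xi_j\theta_j$ and $\beta=\sum_j\xi_j\beta_j$, we get
$$\mathbb E\cos(\langle\theta,x\rangle+\beta)=e^{-t\Psi(x)}.$$
This defines one coordinate of the embedding: node $v$ receives the angle $\theta_v$.

For each $t\in\{1,\frac12,\dots,2^{-\lceil\log B\rceil}\}$, use $O(\epsilon^{-2}\log B)$ independent coordinates. Round all angles to multiples of $2\pi/Q$, where $Q=O(n/\epsilon)$ is large enough to change each cosine by at most $\epsilon/20$. The width is as claimed.

Let $A_t$ be the average cosine at scale $t$. By Hoeffding's inequality, with probability at least $3/4$ we have $|A_t-e^{-t\Psi(x)}|\le\epsilon/10$ for all $t$. Assume this holds.

Take the largest $t$ with $A_t\ge1/5$. It exists because the smallest scale has $t\Psi(x)\le1$. Output $-t^{-1}\ln A_t$. Since $e^{-t\Psi(x)}\ge0.19$, the error is at most $0.6\epsilon/t$. This suffices if $t=1$. Otherwise $A_{2t}<1/5$, so $t\Psi(x)>0.75$ and the error is at most $\epsilon\Psi(x)$. $\square$

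### A.3 Proofs of Proposition 2 and Theorem 2

*Proof of Proposition 2.* Suppose no such $\Psi$ exists. We combine convex duality with the polynomial method (Nisan & Szegedy, 1994; Razborov, 2003).

**(1) Two distributions.** The convex cone of cosine sums misses the nonempty open box $\{u:f<u<Kf+\frac14\}$. Hence some nonzero linear functional is nonpositive on the cone and nonnegative on the box. Write it as $\lambda-\mu$, where $\lambda,\mu$ are nonnegative measures on $\{0,1\}^k$ with disjoint supports. Then
$$\lambda(\Psi)\le\mu(\Psi)\ \text{ for all cosine sums }\Psi,\qquad\lambda(f)\ge\mu(Kf+\tfrac14).$$
The constant $1$ is a cosine sum, so $\lambda(1)\le\mu(1)$. We may therefore normalize $\mu$ to a probability measure. Put $a=\mu(f)+1/(4K)$, so that $\lambda(f)\ge Ka>0$.

Let $J=\lfloor\log B\rfloor+1$. Since $f\le\sum_{j=0}^{J-1}2^j\,\mathbf 1[f\ge2^j]$, there is $T=2^j\le B$ for which $q:=\lambda(\{f\ge T\})$ satisfies $qT\ge Ka/J$. Note that $0<q\le1$. Let $\nu$ be $\lambda$ conditioned on $f\ge T$. Then
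$$\nu(\Psi)\le\mu(\Psi)/q\qquad\text{for all cosine sums }\Psi.\tag{2}$$
Put $m=\lfloor T/(20\alpha a)\rfloor$. For $C\ge20$ we have
$$1\le m\le4KB,\qquad mq\ge\frac{K}{40\alpha J}.\tag{3}$$

**(2) A jump in the acceptance probability.** Let $p(x)$ be the probability that the network for $m$ copies outputs at least $T$. Let $\phi(s)$ be the expectation of $p$ when the $m$ blocks are independent with law $(1-s)\mu+s\nu$.

At $s=0$, Markov's inequality gives $\Pr[\alpha\sum_lf(x_l)\ge T]\le1/20$, so $\phi(0)<0.4$. A single block drawn from $\nu$ forces the sum to be at least $T$. So if $m\ge3$,
$$\phi(3/m)\ge\tfrac23(1-e^{-3})>0.63.$$

**(3) A low-degree approximation.** In a sum network, the indicator of a leaf is an average of characters of a finite abelian group, evaluated at an affine function of $x$. Summing over leaves and averaging over the randomness gives a finite expansion
$$p(x)=\sum_\Theta\sigma_\Theta\prod_{l=1}^me^{\mathrm i\langle\theta_l,x_l\rangle},\qquad\sum_\Theta|\sigma_\Theta|\le2^W,$$
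where $\Theta=(\theta_1,\dots,\theta_m)$. Let $\hat\mu_l$ and $\hat\nu_l$ be the means of $e^{\mathrm i\langle\theta_l,\cdot\rangle}$ under $\mu$ and $\nu$. Then $\phi=\sum_\Theta\sigma_\Theta g_\Theta$, where
$$g_\Theta(s)=\prod_l\bigl(\hat\mu_l+s(\hat\nu_l-\hat\mu_l)\bigr).$$

Write $\hat\mu_l=(1-\eta_l)e^{\mathrm i\gamma_l}$ with $0\le\eta_l\le1$. The cosine sum $1-\cos(\langle\theta_l,\cdot\rangle-\gamma_l)$ has $\mu$-mean $\eta_l$. By (2) and Cauchy–Schwarz, $|\hat\nu_l-e^{\mathrm i\gamma_l}|\le\sqrt{2\eta_l/q}$. Hence
$$|\hat\nu_l-\hat\mu_l|\le3\sqrt{\eta_l/q}.$$

Set $D=\lceil W\rceil+10$, $\tau=3\sqrt{2mD/q}$ and $s_0=\min\{1/2,\ D/(6\tau)\}$. For $0\le s\le s_0$ there are two cases.

- If $\sum_l\eta_l>2D$, then $|g_\Theta(s)|\le\prod_l(1-\eta_l/2)\le2^{-D}$. We discard this term.
- Otherwise $\sum_l|\hat\nu_l-\hat\mu_l|\le\tau$, so the coefficient of $s^j$ in $g_\Theta$ has modulus at most $\tau^j/j!$. Truncating at degree $D$ changes $g_\Theta(s)$ by at most $\sum_{j>D}(e/6)^j\le2^{-D}$.

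Taking real parts, we obtain a real polynomial $P$ of degree at most $D$ with $|P-\phi|\le2^{-10}$ on $[0,s_0]$.

**(4) The contradiction.** Since $|P|\le2$ on $[0,s_0]$, the Markov brothers' inequality gives $|P'|\le4D^2/s_0$ there. If $3/m\le s_0$, step (2) yields $0.2\le12D^2/(ms_0)$. Otherwise $ms_0<3$. In both cases $ms_0\le60D^2$.

If $s_0=1/2$, then $mq\le120D^2$. Otherwise $m\le360D\tau$, which gives $mq\le2\cdot1080^2D^3$. By (3), $K=O(\alpha W^3\log(2B))$. This is a contradiction for large $C$. $\square$

*Proof of Theorem 2.* Statement 2 trivially implies statement 1.

Given statement 3, apply Proposition 1 with $\epsilon=1/10$. If $\Phi_{\mathcal G}(x)=0$, a successful estimate is at most $0.35$, so the output is zero. If $\Phi_{\mathcal G}(x)\ge1$, it lies in $[0.9\Psi_{\mathcal G}(x),1.1\Psi_{\mathcal G}(x)]$, so the output lies in $[\Phi_{\mathcal G}(x),2K\Phi_{\mathcal G}(x)]$. This proves statement 2.

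Given statement 1, put $f=\Phi_{\mathcal G}$ and $B=(n+1)^c$. The $m$-fold sum of $f$ is the statistic on $m$ disjoint copies of $\mathcal G$. By Theorem 1, for all $m\le4KB$ it has sum networks with success probability $2/3$ and $\alpha,W\le\operatorname{polylog}(4KBn)$. A sufficiently large $K=\operatorname{polylog}n$ therefore meets the hypothesis of Proposition 2, which gives statement 3.

In the $n^{o(1)}$ version, $K=n^\delta$ meets that hypothesis for every fixed $\delta>0$ and all large $n$. The other implications are unchanged. $\square$

### A.4 Proof of Theorem 3

**Part 1.** We show that $\mathbf 1[x\notin Z]$ is a cosine sum when $Z$ is balanced. This is clear for $Z=\emptyset$. Otherwise fix $z_0\in Z$, and let $\Lambda$ be the lattice generated by $Z-z_0$. For zero-one vectors $x$, balance means that $x\in Z$ if and only if $x-z_0\in\Lambda$.

The group $\mathbb Z^k/\Lambda$ is finitely generated and abelian. So it has a finite quotient $A$ in which the finitely many elements $x-z_0$ with $x\notin Z$ remain nonzero. Orthogonality of characters gives
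$$\mathbf 1[x\notin Z]=\frac1{|A|}\sum_{\chi\in\hat A}\bigl(1-\operatorname{Re}\chi(x-z_0)\bigr).$$
Thus $F$ is itself a cosine sum, and Proposition 1 applies with $\epsilon/10$.

**Part 2.** As $Z$ is unbalanced, there are $b\in\{0,1\}^k\setminus Z$, $t\ge1$ and $z_0,z_j^\pm\in Z$ with
$$b+\sum_{j=1}^tz_j^-=z_0+\sum_{j=1}^tz_j^+.\tag{4}$$
Call the $m$ tuples *blocks*. Let $\mu$ be uniform on $Z^m$. Obtain $\nu$ from $\mu$ by replacing one uniformly random block by $b$. The next lemma is a corruption bound in the sense of Razborov (1992), for fibers instead of rectangles.

**Lemma 2.** *There is $\delta>0$, depending only on $Z$, with the following property. If $w+1\le\delta m$, and $E$ is a fiber of a pooling $h$ into a monoid of size at most $2^w$ with $\mu(E)\ge2^{-w-5}$, then $\nu(E)\ge\mu(E)/2$.*

The lemma implies Part 2. Suppose $w+1\le\delta m$, and call the answer "$F=0$" acceptance. The leaves of $\mu$-measure below $2^{-w-5}$ have total measure at most $1/32$. So every deterministic network satisfies
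$$\nu(\text{accept})\ge\tfrac12\bigl(\mu(\text{accept})-\tfrac1{32}\bigr).$$
Averaging over the randomness gives $\frac14\ge\frac12(\frac34-\frac1{32})$, which is false.

*Proof of Lemma 2.* Below, $o(1)$ denotes a quantity that tends to zero with $(w+1)/m$, uniformly in $h$ and $E$. Write $h_i(z)$ for the contribution of block $i$ when it carries $z$, and $h_I(x)=\sum_{i\in I}h_i(x_i)$. In each coordinate, the two sides of (4) contain equally many ones and equally many zeros. Therefore
$$h_i(b)+\sum_jh_i(z_j^-)=h_i(z_0)+\sum_jh_i(z_j^+).\tag{5}$$

We use a standard consequence of subadditivity of entropy and Pinsker's inequality.

> (∗) If $X'\in Z^N$ and $H(X'\mid Y)\ge N\log|Z|-\Delta$, then on average over $i$, the pair $(X'_i,Y)$ is within total variation distance $\sqrt{\Delta/N}$ of a uniform element of $Z$ paired with an independent copy of $Y$.

**(1) Good inputs.** Let $X$ be uniform on $E\cap Z^m$. Independently, choose uniformly random disjoint sets of blocks $I_1,\dots,I_t,J_1,\dots,J_t$, each of size $\ell=\lfloor m/(4t)\rfloor$. Then choose a uniformly random block $i$ outside them. Define
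$$c_j(x)=h_i(z_j^-)+h_{I_j}(x),\qquad C_j^\pm(c)=\{y\in Z^{I_j}:h_i(z_j^\pm)+h_{I_j}(y)=c\}.$$
Call $x\in Z^m$ *good* if, for every $j$,

- (a) $h_i(z_j^-)\mid h_{J_j}(x)$, and
- (b) $|C_j^+(c_j(x))|\ge(1-\frac1{4t})\,|C_j^-(c_j(x))|$.

Let $Y$ list the $2t$ values $h_{I_j}(X)$ and $h_{J_j}(X)$. At least $m/2$ blocks lie outside the chosen sets. Apply (∗) to them with $\Delta=w+5+2tw$. For every $z\in Z$ and every event $\mathcal A$ determined by the sets, $i$ and $Y$, we get
$$\Pr[\mathcal A,\ X_i=z]=\Pr[\mathcal A]/|Z|\pm o(1).\tag{6}$$
The failures of (a) and (b) are such events. So to show that $X$ is good with probability $1-o(1)$, it suffices to show that each failure occurs together with $X_i=z_j^-$ with probability $o(1)$.

For (a), fix $X$ and put $B_a=\{l:h_l(X_l)\mid a\}$. The set $J_j$ is contained in $B_a$ for $a=h_{J_j}(X)$. Put $\eta=\sqrt{(w+1)/m}$. The probability that $J_j$ lies in some $B_a$ of size at most $(1-\eta)m$ is at most $2^we^{-\eta\ell}=o(1)$. Otherwise $i$ falls outside $B_{h_{J_j}(X)}$ with probability at most $2\eta$. Hence $h_i(X_i)\mid h_{J_j}(X)$ with probability $1-o(1)$.

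For (b), condition on $I=I_j\cup\{i\}$. Then $i$ is uniform in $I$ and independent of $X$. If $X_i=z_j^-$, then $c_j(X)=h_I(X)$. The law of $X$ has density at most $2^{w+5}$ relative to $\mu$. So with probability at least $1-1/m$, the fiber of $h_I$ containing $X|_I$ has density at least $2^{-2w-5}/m$ in $Z^I$.

Apply (∗) to the uniform distribution on such a fiber, with no conditioning variable. All but an $o(1)$ fraction of its coordinates are $o(1)$-close to uniform. The numbers $|C_j^\pm(h_I(X))|$ count the points of this fiber whose block $i$ equals $z_j^\pm$. Their ratio is therefore $1\pm o(1)$ with probability $1-o(1)$.

Thus $X$ is good with probability $1-o(1)$. One more use of (6) gives
$$\Pr[X\text{ is good},\ X_i=z_0]\ge(1-o(1))/|Z|.\tag{7}$$

**(2) The exchange.** Fix the sets and $i$. Let $x\in E\cap Z^m$ be good, with $x_i=z_0$. Form $x'$ by setting block $i$ to $b$ and replacing each $x|_{I_j}$ by any $y_j\in C_j^+(c_j(x))$. By (a), we can write $h_{J_j}(x)=h_i(z_j^-)+d_j$. The definition of $C_j^+$, followed by (5), gives
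$$
\begin{aligned}
h_i(z_0)+\sum_j\bigl(h_{I_j}(x)+h_{J_j}(x)\bigr)
&=h_i(z_0)+\sum_j\bigl(h_{I_j}(y_j)+h_i(z_j^+)+d_j\bigr)\\
&=h_i(b)+\sum_j\bigl(h_{I_j}(y_j)+h_{J_j}(x)\bigr).
\end{aligned}
$$
All other blocks are unchanged. So $h(x')=h(x)$, and $x'\in E$.

**(3) Counting.** Group these inputs $x$ by the values $c_1(x),\dots,c_t(x)$ and by the blocks outside $\bigcup_jI_j$. A nonempty group has at most $\prod_j|C_j^-|$ members. By (b), it produces $\prod_j|C_j^+|\ge\frac34\prod_j|C_j^-|$ points $x'$. Different groups produce disjoint sets, because $x'$ determines each $c_j$ and the remaining blocks.

Divide the resulting count by $|Z|^{m-1}$ and average over the sets and $i$. By (7),
$$\nu(E)\ge\tfrac34|Z|\,\mu(E)\Pr[X\text{ is good},\ X_i=z_0]\ge\bigl(\tfrac34-o(1)\bigr)\mu(E).$$
This is at least $\mu(E)/2$ when $\delta$ is small enough. $\square$

**The example in Section 5.3.** Suppose the one-hot relation $abc=1$ is balanced. The quotient in Part 1 gives maps $g_1,g_2,g_3$ into an abelian group, vanishing at the identity, such that $g_1(a)+g_2(b)+g_3(c)=0$ exactly when $abc=1$. Setting $b=1$ or $a=1$ shows that $g_1(a)=g_2(a)=-g_3(a^{-1})$. It follows that $g_1$ is an injective homomorphism, so the group is abelian.

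### A.5 Proof of Corollary 1

**Cuts.** The relation $\{0\cdots0,\,1\cdots1\}$ is balanced in every arity. Applying Theorem 3 to edges and to closed neighborhoods gives the first two rows. One more pooled coordinate supplies $|S|$ for the cut ratio.

**Density.** On a perfect matching, the number of internal edges is the count for $\{00,01,10\}$. This relation is unbalanced, because $11=01+10-00$.

**Components.** Join a root to $m$ hubs, and give each hub $\lceil\alpha\rceil$ leaves. Consider targets that contain the root and, for each hub, all or none of its leaves. A pooling network restricts to one of the same width on the $m$ pairs of bits (hub, leaves). The number of components is $1+\lceil\alpha\rceil F$, where $F$ is the count for $\{00,10,11\}$. This relation is unbalanced, because $01=11-10+00$. An approximation within ratio $\alpha$ decides whether $F=0$, so the width is $\Omega(m)=\Omega(n/\alpha)$.

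**Border size.** The identity $1-\cos\varphi=2\sin^2(\varphi/2)$, subadditivity of $|\sin|$ and Minkowski's inequality show that every cosine sum satisfies
$$\sqrt{\Psi(x-y+z)}\le\sqrt{\Psi(x)}+\sqrt{\Psi(y)}+\sqrt{\Psi(z)}.$$
On a star with $n-1$ leaves, let $x$ mark all nodes, $y$ the leaves, and $z$ nothing. Their border sizes are $0$, $1$ and $0$. The vector $x-y+z$ marks only the center and has border size $n-1$. Hence $\Phi\le\Psi\le K\Phi+\frac14$ forces
$$\sqrt{n-1}\le1+\sqrt{K+\tfrac14},$$
so $K=\Omega(n)$. The $n^{o(1)}$ version of Theorem 2, applied to star forests, completes the proof. $\square$
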